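\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\F}{\mathcal F}
\newcommand{\A}{\mathcal A}
\newcommand{\C}{\mathcal C}
\newcommand{\G}{\mathbb G}
\newcommand{\ind}{\mathbf 1}
\DeclareMathOperator{\clip}{clip}

\title{Optimal Approximation of Convex and Other Locally Decodable Functions by ReLU Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A ReLU network with width $N$, depth $L$, and bounded parameters holds about $H=N^2L^2\log N$ bits. We show that this full capacity is available to every function whose compressed description can be decoded locally, whatever the ratio of width to depth. We then construct such descriptions for all functions that are smooth with respect to a slowly varying anisotropic geometry, which may depend on the function. In particular, convex Lipschitz functions on $[0,1]^D$ are approximated uniformly at the rate $H^{-2/D}$. Their gradients, and hence optimal transport maps without any regularity assumption, are approximated in $L_2$ at the rate $H^{-1/D}$. For $D\ge3$, both exponents exceed those obtained from Besov regularity. The same theorem gives the rate $H^{-s/d}$ for $s$-H\"older functions on every set with covering numbers $O(r^{-d})$. All these rates are sharp, including the logarithm. Least squares over the corresponding networks attains the minimax rate $n^{-4/(4+D)}$ for convex regression in every dimension.
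\end{abstract}

\section{Introduction}

Quantitative approximation theory for neural networks has developed one smoothness class at a time. Its benchmark is information-theoretic. At polynomially small accuracies, ReLU networks with width $N$, depth $L$, and bounded parameters have metric entropy of order
\[
H=H_{N,L}:=N^2L^2\log N
\]
\citep{OB}. A class with entropy $\epsilon^{-\beta}$ therefore cannot be approximated faster than $H^{-1/\beta}$. The basic question is which kinds of structure allow networks to reach this limit.

For H\"older balls, the answer is now complete. \citet{Yar} found the optimal exponent for deep networks and smoothness $s\le1$. \citet{YZ} and \citet{Lu} treated higher smoothness, and \citet{SYZ} obtained the factor $\log N$ for $s\le1$. \citet{Nag} attained $H^{-s/D}$ for all $s$, $N$, and $L$ with bounded parameters, by compressing the Taylor coefficients on a uniform grid. Up to logarithms, optimal rates are also known for Sobolev and Besov balls \citep{Sie,Yang} and for H\"older functions on low-dimensional sets \citep{NL}. \citet{Nag} asks to which low-dimensional sets the sharp construction extends, and suggests that compression may be a general source of optimal approximation.

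Convex functions are a demanding test of this suggestion. Convex Lipschitz functions have entropy $\epsilon^{-D/2}$ \citep{Bro}, the same as twice differentiable functions. Yet they may have kinks in all directions, so good approximations need long, thin cells whose shapes depend on the function. The best network bound we know comes from Besov regularity. The gradient is bounded and of bounded variation, so the function lies in $B^{1+1/p}_{p,\infty}$. The theorem of \citet{Yang} applies in the uniform norm when $p>D-1$, and the resulting exponent falls short of the benchmark for every $D\ge3$. Table~\ref{tab} lists the bounds.

\begin{table}[t]
\centering\small
\begin{tabular}{llll}
\hline
Target & Norm & Earlier bound & Present work\\
\hline
Convex, Lipschitz & uniform & $(NL)^{-2/(D-1)+o(1)}$ & $(N^2L^2\log N)^{-2/D}$\\
Gradients of these & $L_2$ & $(NL)^{-1/(D-1)+o(1)}$ & $(N^2L^2\log N)^{-1/D}$\\
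H\"older, $d$-dimensional set & uniform & $(NL)^{-2s/d}$ & $(N^2L^2\log N)^{-s/d}$\\
Sobolev $W^{s,p}$, $s>D/p$ & uniform & $(NL)^{-2s/D}$ & $(N^2L^2\log N)^{-s/D}$\\
\hline
\end{tabular}
\caption{Errors at width $O(N)$ and depth $O(L)$, for $D\ge2$. The earlier bounds in rows one, two, and four follow from \citet{Yang}, without control of the parameters. The one in row three is due to \citet{NL} and needs extra depth when $\log L\gg\log N$. The present bounds hold with parameters in $[-1,1]$.}
\label{tab}
\end{table}

\medskip\noindent\textit{Main results.}
We separate the design of the network from the compression of the target. Theorem~\ref{thm:transfer} converts a data structure with $O(H)$ bits and a small decoder of bounded depth into a network with width $O(N)$, depth $O(L)$, and parameters in $[-1,1]$. One data structure thus serves all architectures, with no logarithmic loss. Circuits have been compiled into networks before, most recently by \citet{Kra}, at a cost proportional to the number of gates. Here a table of $H$ bits costs as few as $O(\sqrt H)$ parameters.

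Theorem~\ref{thm:approx} supplies the data structure for every function with good local polynomial approximations on a slowly varying family of convex cells. The main new ingredient is a code that stores the position, shape, and polynomial of each cell in $O(1)$ bits and can be queried in a bounded number of rounds. All four rows of Table~\ref{tab} follow, as does the rate of \citet{Nag}. The closest earlier structure is the ellipsoid hierarchy of \citet{AFMa} for convex bodies. Applied to the graph of a convex function, it stores $O(\epsilon^{-D/2})$ real numbers and takes $O(\log(1/\epsilon))$ successive steps. Ours stores $O(\epsilon^{-D/2})$ bits, and its decoder, although larger, has bounded depth.

\medskip\noindent\textit{Outline.}
Section~\ref{sec:setup} defines the objects, and Section~\ref{sec:main} states the results. Section~\ref{sec:ideas} explains the construction and Section~\ref{sec:disc} its limits. The appendices contain the remaining proofs.

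\section{Setup and Notation}\label{sec:setup}

We write $|x|$ for the maximum norm, $|x|_2$ for the Euclidean norm, $\sigma(t)=\max\{t,0\}$, and $\clip(t)=\max\{-1,\min\{t,1\}\}$. The class $\F(N,L,B)$ consists of the functions $\R^D\to\R$ computed by fully connected ReLU networks with at most $L$ hidden layers, at most $N$ units per layer, and weights and biases in $[-B,B]$. Its covering number in the uniform norm on $[0,1]^D$ is $\mathcal N(\epsilon,\F(N,L,B))$. Constants in $\lesssim$, $\asymp$, and $O(\cdot)$ depend only on $D$ and the fixed parameters of the statement.

Let $\C$ be the class of convex $f\colon[0,1]^D\to[-1,1]$ with $|f(x)-f(y)|\le|x-y|$. The H\"older ball $\mathcal H^s$ consists of the functions on $[0,1]^D$ whose derivatives up to order $m=\lceil s\rceil-1$ are bounded by one, and whose derivatives of order $m$ are $(s-m)$-H\"older with constant one.

The first definition makes local decoding precise.

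\begin{definition}[Lookup circuit]
A lookup circuit is an acyclic Boolean circuit with two kinds of gates. A \emph{threshold gate} computes $\ind\{\sum_i\pm b_i\ge k\}$ for an integer $k$. A \emph{table gate} computes an arbitrary map $\{0,1\}^a\to\{0,1\}^b$ and has \emph{volume} $2^ab$.

The \emph{size} of the circuit counts its input bits, wires, and gate output bits, but not the contents of its tables. Its \emph{depth} is the largest number of gates on a path. If its tables have volumes $S_i$, its \emph{storage} is $(\sum_i\sqrt{S_i})^2$.

A circuit $\Gamma$ of \emph{precision} $w$ reads the binary digits of a point $z\in\G_w=\{0,2^{-w},\dots,1-2^{-w}\}^D$. It returns bits $y_0,\dots,y_w$, which represent $\Gamma(z)=-y_0+\sum_{k=1}^w2^{-k}y_k$.
\end{definition}

For a bounded number of tables, the storage is comparable to the number of stored bits. The second definition measures smoothness in norms that vary with position and accuracy.

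\begin{definition}[Adapted class]\label{def:adapted}
Let $\emptyset\ne E\subseteq[0,1]^D$, $\beta>0$, $m\in\N_0$, and $\kappa\ge2$. A function $f\colon E\to[-1,1]$ belongs to $\A^\beta_{m,\kappa}(E)$ if there are an extension of $f$ to $\R^D$ and norms $\|\cdot\|_{x,j}$ on $\R^D$, for $x\in E$ and $j\in\N_0$, with the following properties. Write $B_j(x)=\{y:\|y-x\|_{x,j}\le1\}$.
\begin{enumerate}[({A}1)]
\item $\kappa^{-1}|v|\le\|v\|_{x,0}\le\kappa|v|$ and $\|v\|_{x,j}\le\|v\|_{x,j+1}\le\kappa\|v\|_{x,j}$.
\item If $y\in E\cap B_j(x)$, then $\kappa^{-1}\|v\|_{x,j}\le\|v\|_{y,j}\le\kappa\|v\|_{x,j}$.
\item On $B_j(x)$, we have $|f|\le\kappa$ and $|f-P_{x,j}|\le\kappa2^{-j}$ for some polynomial $P_{x,j}$ of degree at most $m$.
\item For every $j$, at most $\kappa2^{\beta j}$ of the sets $B_j(x)$ suffice to cover $E$.
\end{enumerate}
\end{definition}

The norms may depend on $f$, and their balls may become arbitrarily eccentric as $j$ grows. Condition (A2) is slow variation in the sense of \citet[Section~1.4]{Hor}. The multilevel ellipsoid covers of \citet{DDP} are a related notion.

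\section{Main Results}\label{sec:main}

\subsection{Optimal Approximation}

Throughout, $N\ge2$ and $L\ge1$ are arbitrary integers and $H=N^2L^2\log N$.

\begin{theorem}[Transfer]\label{thm:transfer}
For every $\lambda\ge1$, there is $A=A(D,\lambda)$ with the following property. Let $\Gamma$ be a lookup circuit with precision $w\le\lambda\log H$, depth $r$, size at most $H^{1/40}$, and storage at most $H$. Then there is $\phi\in\F(AN,A(L+r),1)$ such that, for all $x\in[0,1]^D$,
\[
\min_z\Gamma(z)\le\phi(x)\le\max_z\Gamma(z),
\]
where $z$ ranges over the points of $\G_w$ with $|z-x|\le2^{-w}$.
\end{theorem}

The value $1/40$ is unimportant. What matters is that the decoder may read and process a power of $H$ bits at no cost in the rate.

\begin{theorem}[Approximation]\label{thm:approx}
There are $A$ and $C$, depending only on $D,\beta,m,\kappa$, such that $\F^{N,L}=\F(AN,AL,1)$ satisfies, for every $E$,
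\[
\sup_{f\in\A^\beta_{m,\kappa}(E)}\ \inf_{\phi\in\F^{N,L}}\ \sup_{x\in E}|f(x)-\phi(x)|\le C\,(N^2L^2\log N)^{-1/\beta}.
\]
\end{theorem}

\begin{corollary}[Concrete classes]\label{cor}
For a suitable constant $A$, the class $\F^{N,L}$ attains the following worst-case errors.
\begin{enumerate}[(i)]
\item Every $f\in\C$ is approximated uniformly with error $O(H^{-2/D})$.
\item For $f\in\C$, each $\partial_if$ is approximated in $L_2([0,1]^D)$ with error $O(H^{-1/D})$.
\item Let $d>0$, and suppose that $E$ is covered by at most $Kr^{-d}$ cubes of radius $r$ for every $r\in(0,1]$. Every $f\in\mathcal H^s$ is approximated uniformly on $E$ with error $O(H^{-s/d})$.
\item Let $1\le p<\infty$ and let $s>D/p$ be an integer. Every $f$ in the unit ball of $W^{s,p}([0,1]^D)$ is approximated uniformly with error $O(H^{-s/D})$.
\end{enumerate}
\end{corollary}

At fixed width, part (i) gives accuracy $\epsilon$ with $O(\epsilon^{-D/4})$ parameters. This is the square root of the number of affine pieces in the classical approximation of \citet{Dud}. By linearity, the rate extends to differences of convex Lipschitz functions, including all Lipschitz semiconcave functions.

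For part (ii), recall that the optimal map for quadratic cost from a density on the cube to a compactly supported measure is the gradient of a convex Lipschitz function \citep{Bre}. If the density is bounded, such a map is therefore approximated in mean square as fast as a Lipschitz map, however discontinuous it is.

Part (iii) needs no smoothness or connectedness of $E$, which answers the question of \citet{Nag} for all sets with this covering bound. It is consistent with the logarithmic obstruction of \citet{NL}. Their supremum runs over all sets of a given Minkowski dimension, whereas our constants depend on $K$, which controls every scale.

\begin{theorem}[Lower bound]\label{thm:lower}
Fix $b\ge0$. For the class $\F(N,L,N^b)$, the worst-case errors in parts (i), (ii), and (iv) of Corollary~\ref{cor} are at least a constant multiple of the stated rates. The same holds in (iii) if covering $E$ requires at least $r^{-d}/K$ cubes of radius $r$ for every $r\in(0,1]$.
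\end{theorem}

\subsection{Statistical Consequence}

Let $Y_i=f_0(X_i)+\xi_i$ for $i=1,\dots,n$. The $X_i$ are independent with a common law $P$ concentrated on $E$, and the $\xi_i$ are independent standard Gaussian variables, independent of the $X_i$.

\begin{theorem}[Regression]\label{thm:reg}
Choose $N,L$ with $H_{N,L}\asymp n^{\beta/(2+\beta)}$. Let $\widehat f_n$ minimize $n^{-1}\sum_i(Y_i-g(X_i))^2$, up to $1/n$, over $g\in\clip\circ\,\F^{N,L}$. Then, uniformly in $E$ and $P$,
\[
\sup_{f_0\in\A^\beta_{m,\kappa}(E)}\mathbb E\|\widehat f_n-f_0\|_{L_2(P)}^2\lesssim n^{-2/(2+\beta)}.
\]
In particular, the risk is $O(n^{-4/(4+D)})$ over $\C$ and $O(n^{-2s/(2s+d)})$ in the setting of Corollary~\ref{cor}(iii).
\end{theorem}

The rate over $\C$ is minimax for uniform design. Least squares over the convex Lipschitz functions themselves misses it by a power of $n$ when $D\ge5$ \citep{Kur}.

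\section{Construction and Proof Ideas}\label{sec:ideas}

\subsection{Retrieving Long Records}

We store table entries in the ternary digits of network weights. This is the bit extraction of \citet{BMM}, in the bounded-weight form of \citet{OSB}. We need each lookup to return a long record at the cost of a single bit. A wide network can do this by spreading the record over many weights, and a deep network by keeping it in consecutive digits of one weight.

Call a network \emph{moderate} if its parameters are bounded by a fixed power of $N$. For $N\ge3^8$, let $q$ be the largest power of two with $3^q\le N^{1/8}$. Then $q\le\log N\le25q$.

\begin{proposition}[Table lookup]\label{prop:table}
Let $N\ge3^8$. Consider a table with $a$ address bits, $b$ output bits, and volume $S$. Let $b,n,\ell$ be powers of two.
\begin{enumerate}[(i)]
\item Suppose that $\max\{a,3^qb\}\le n\le N^2$, $\ell\le N^2$, and $S\le n^2\ell^2q$. Then a moderate network of width $O(n)$ and depth $O(\ell)$ maps the address bits to the entry.
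\item Suppose that $\ell\ge\max\{b,q\}$ and $S\le N^2\ell^2\log N$. For an address $\alpha\in\{0,\dots,2^a-1\}$, write $\alpha b=i\ell q+pq+e$ with $0\le p<\ell$ and $0\le e<q$. Then a moderate network of width $O(N)$ and depth $O(\ell)$ maps $(i,p,e)$ to $\sum_{u=1}^b3^{-u}y_u$, where $y$ is the entry at $\alpha$.
\end{enumerate}
\end{proposition}

One of $N$ and $L$ is at least $H^{1/5}$. If it is the width, all wires of the circuit fit side by side. If it is the depth, there is time to keep the wires in one real number and to reread them for every gate, much as \citet{VYS} do with wide layers. In both cases a table receives a share of the network proportional to the square root of its volume. This explains the definition of storage.

\subsection{Storing and Searching the Cells}

An explicit description of a cell at accuracy $2^{-j}$ takes order $j$ bits. Relative to a nearby cell at accuracy $2^{-j+1}$, however, its position, shape, and polynomial range over a compact set. A bounded number of bits therefore suffices. We always round relative to the \emph{decoded} parent, so errors do not accumulate. For polynomial coefficients, such prediction goes back to \citet{KT} and was used in networks by \citet{YZ} and \citet{Nag}. Tree codes on fixed dyadic grids appear in \citet{CDDD}.

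The difficulty is to search this description. Cells overlap, a cell need not lie inside its parent, and a pointer to a neighbor would again cost order $j$ bits. We therefore cut the hierarchy at level $J-\Delta$, where $J$ is the final level and $\Delta$ is a small multiple of $J$. Above the cut there are so few cells that we can afford large pointer tables, each of which skips a fixed fraction of the levels. Below the cut, every cell receives its own tree of the finer cells near it, stored without pointers. Slow variation implies that each fine cell occurs in only $O(1)$ trees. A single tree is small enough to be retrieved at once and decoded in parallel.

\begin{proposition}[Local code]\label{prop:code}
Let $f\in\A^\beta_{m,\kappa}(E)$ and $J\ge1$. There is a lookup circuit $\Gamma$ with precision $w=O(J)$, depth $O(1)$, size $O(2^{\beta J/40})$, and storage $O(2^{\beta J})$ with the following property. Whenever $x\in E$, $z\in\G_w$, and $|z-x|\le2^{-w}$, there is a polynomial $Q$ of degree at most $m$ such that $|\Gamma(z)-\clip Q(x)|\le2^{-J}$ and
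\begin{equation}\label{eq:local}
|f(y)-Q(y)|\le(\kappa+1)2^{-J}\qquad\text{if }\|y-x\|_{x,J}\le1/(7\kappa).
\end{equation}
For each $i$, there is also such a circuit with $\partial_iQ(x)$ in place of $Q(x)$.
\end{proposition}

\subsection{The Geometry of Convex and Smooth Functions}

A convex function provides its own norms. Extend $f\in\C$ to $\R^D$ by $\inf_{y\in[0,1]^D}\{f(y)+|x-y|\}$, which is convex and $1$-Lipschitz. Set
\begin{equation}\label{eq:sections}
g=f+|\cdot|_2^2,\qquad \delta_x(v)=g(x+v)+g(x-v)-2g(x),\qquad S(x,t)=\{v:\delta_x(v)\le t\}.
\end{equation}
The sets $S(x,t)$ are symmetric convex bodies, analogous to the Macbeath regions of convex geometry.

\begin{proposition}[Convex functions]\label{prop:convex}
We have $\C\subseteq\A^{D/2}_{1,\kappa}([0,1]^D)$ for some $\kappa=\kappa(D)$. One may take $B_j(x)=x+\frac18S(x,2^{-j})$ and let $P_{x,j}$ be any supporting affine function of $f$ at $x$. For the coordinate vectors $e_i$, these norms satisfy
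\begin{equation}\label{eq:l2}
\int_{[0,1]^D}\|e_i\|_{x,j}^2\,dx\lesssim2^j.
\end{equation}
\end{proposition}

Condition (A4) is here a functional version of the packing bound of \citet{AFMb}. We give a direct proof, which like theirs groups points by position and slope in the manner of \citet{Dud}. For smooth functions, cubes suffice. In the Sobolev case their sizes follow the refinement rule of \citet{BS}.

\begin{proposition}[Smooth functions]\label{prop:smooth}
The functions in Corollary~\ref{cor}(iii) belong to $\A^{d/s}_{m,\kappa}(E)$. After division by a constant, those in Corollary~\ref{cor}(iv) belong to $\A^{D/s}_{m,\kappa}([0,1]^D)$. In both cases $m=\lceil s\rceil-1$ and $\kappa=O(1)$.
\end{proposition}

\subsection{Completing the Proof}\label{sec:complete}

To prove Theorem~\ref{thm:approx}, apply Proposition~\ref{prop:code} with $J=\lceil\beta^{-1}\log_2H\rceil$. After multiplying $N$ by a constant, the circuit meets the hypotheses of Theorem~\ref{thm:transfer} with $r=O(1)$. For $x\in E$, every value $\Gamma(z)$ occurring in that theorem is within $(\kappa+2)2^{-J}$ of $f(x)$. Hence so is $\phi(x)$, and $2^{-J}\le H^{-1/\beta}$. Propositions~\ref{prop:convex} and~\ref{prop:smooth} now give parts (i), (iii), and (iv) of Corollary~\ref{cor}.

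For part (ii), use the circuit for $\partial_iQ(x)$, with $\beta=D/2$ and $m=1$. At almost every $x$, the function $f$ is differentiable and $\nabla P_{x,J}=\nabla f(x)$. By \eqref{eq:local} and (A3), the affine function $Q-P_{x,J}$ is $O(2^{-J})$ at the two points $x\pm e_i/(7\kappa\|e_i\|_{x,J})$. Since $|\partial_if|\le1$ and $\|e_i\|_{x,J}\gtrsim1$, we obtain
\[
|\phi(x)-\partial_if(x)|\lesssim2^{-J}\|e_i\|_{x,J}.
\]
By \eqref{eq:l2}, the $L_2$ error is $O(2^{-J/2})=O(H^{-1/D})$.

\section{Discussion}\label{sec:disc}

The optimality of ReLU networks does not depend on a fixed grid or on classical smoothness. It holds as soon as the target class has an entropy-optimal code with a local decoder. Such a code exists even when the cells must be chosen for each function and described along with it.

Several questions remain. First, our lower bound assumes parameters polynomial in the width. We have not settled the question of \citet{Nag} whether unbounded parameters help when $\log L\gg\log N\gg1$. Second, we do not retain the polynomial dependence on $D$ that he obtains for H\"older balls, because our packing arguments lose exponential factors. Third, our approximants of convex functions are generally not convex, and we give no efficient algorithm for the least-squares problem. Finally, Theorem~\ref{thm:transfer} gives a sufficient condition only. It would be interesting to know whether the rate survives on meshes that violate (A2).

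\appendix

\section{Network Calculus}

We use the following results of \citet[Propositions~4.1 and~4.2, Lemmas~A.2 and~A.5]{Nag}.

\begin{lemma}[Known modules]\label{lem:known}\leavevmode
\begin{enumerate}[(a)]
\item Let $N\ge2$, $M\le N^2\ell$, and $\theta_0,\dots,\theta_{M-1}\in[0,1]$. A network of width $4N$, depth $28\ell$, and parameter bound $N$ maps each $i$ to $\theta_i$.
\item For $k\ge1$, a network with one hidden layer, width $2\cdot3^k$, and parameter bound $2\cdot3^{k+2}$ maps $\sum_{u\ge1}b_u3^{-u}$ to $(b_1,\dots,b_k,\sum_{u\ge1}b_{k+u}3^{-u})$ for all $b_u\in\{0,1\}$.
\item For $B\ge1$, we have $\F(W,T,B)\subseteq\F(\max\{W,2\lceil B\rceil\},2T+1,1)$.
\item The median of $2D+1$ numbers is computed by a network depending only on $D$.
\end{enumerate}
\end{lemma}

The identity $u=\sigma(u)-\sigma(-u)$ carries a number through a layer with two units. It lets us pad, parallelize, and compose moderate networks without enlarging their parameters. Multiplication by $c\ge1$ takes $O(1+\log c)$ such layers with bounded parameters.

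A moderate scalar network of width $O(N)$ and depth $T\ge1$ belongs to $\F(O(N),O(T),1)$. Indeed, if its parameters are at most $N^k$, divide each affine map by $N^k$ and follow it by $k$ layers that multiply by $N$. Then apply Lemma~\ref{lem:known}(c). It therefore suffices to construct moderate networks.

\section{Proofs of the Propositions in Section~\ref{sec:ideas}}

\subsection{Proof of Proposition~\ref{prop:table}}

(i) The number $h$ of mismatches between a group of address bits and a fixed pattern is affine in those bits. For $y\in[0,1]$, one unit therefore computes
\begin{equation}\label{eq:gate}
\sigma(y-h)=y\,\ind\{h=0\}.
\end{equation}
Pad the address with zeros and split it into five fields $(i,j,k,p,e)$, which take $n$, $n/b$, $\ell$, $\ell$, and $q$ values, respectively. This is possible because $n^2\ell^2q/b\ge2^a$. For $u\le b$, let $\theta_{i,j,k,u}\in[0,1/2]$ have as ternary digits the $u$th bits of the $\ell q$ entries with first fields $(i,j,k)$, ordered by $(p,e)$. Unused entries are zero.

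The network carries the address and $b$ accumulators, and runs through the $\ell$ possible values $k'$ of the third field. For each, one layer computes the $n$ indicators $\chi_{i'}=\ind\{i=i',k=k'\}$. By \eqref{eq:gate}, the next layer computes the $n$ numbers
\[
\ind\{j=j'\}\sum_{i'}\theta_{i',j',k',u}\chi_{i'},
\]
indexed by $(j',u)$. Their sum over $j'$ is added to accumulator $u$. In the end, this accumulator holds $\theta_{i,j,k,u}$.

Now apply Lemma~\ref{lem:known}(b) $\ell$ times to each accumulator, extracting $q$ digits at a time. This takes width $O(3^qb)=O(n)$. Gate each digit by \eqref{eq:gate} with the pattern of its position $(p,e)$, and sum. The result is the required entry.

(ii) Concatenate the entries and cut the string into pieces of length $\ell q$. No entry is cut, because $b$ divides $\ell q$. Store piece $i$ as the ternary digits of $\theta_i$. There are $O(N^2\ell)$ pieces, so Lemma~\ref{lem:known}(a) computes $\theta_i$ within the stated size.

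Remove $q$ digits at a time, $\ell$ times, while decreasing a counter $c$ from $p$ in steps of one. Before each removal, add $\sigma(\theta-|c|)$ to an accumulator, where $\theta$ is the current remainder. This yields $\theta_i$ with its first $pq$ digits removed. In the same way, $q$ steps of one digit each remove $e$ further digits. Finally, extract the next $b$ digits one by one and sum them with weights $3^{-u}$. The depth is $O(\ell+q+b)=O(\ell)$. \qed

\subsection{Proof of Proposition~\ref{prop:code}}

Set $\gamma=1/(8D)$ and $\rho=\gamma/\kappa^2$. Let $\Delta=\lceil\varepsilon J\rceil$, $\Delta'=\lceil\varepsilon'J\rceil$, and $j_*=J-\Delta$, where $\varepsilon,\varepsilon'\in(0,1)$ are chosen in Step~6. Constants denoted by $C$ do not depend on $\varepsilon$ or $\varepsilon'$.

\medskip\noindent\textit{Step 1: Nets and coordinates}

\medskip\noindent
For $x,y\in E$, let $d_j(x,y)=\max\{\|x-y\|_{x,j},\|x-y\|_{y,j}\}$. Suppose that distinct points of $V\subseteq E$ satisfy $d_j\ge\rho$. For $i\le j$ and $x\in E$, conditions (A1) and (A2) show that the points of $V\cap B_i(x)$ are $\rho\kappa^{i-j-1}$-separated in $\|\cdot\|_{x,i}$. Comparing volumes gives
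\begin{equation}\label{eq:pack}
\#(V\cap B_i(x))\le(1+2\kappa^{j-i+1}/\rho)^D.
\end{equation}
By (A4), $\#V\le C2^{\beta j}$. Let $V_j$ be a maximal such set. Every $x\in E$ then has some $v\in V_j$ with $d_j(x,v)<\rho$.

We regard each $v\in V_j$ as tagged with its level, and abbreviate $\|\cdot\|_{v,j}$, $B_j(v)$, and $P_{v,j}$ to $\|\cdot\|_v$, $B(v)$, and $P_v$. An Auerbach basis of $\|\cdot\|_v$ gives an affine bijection $t_v$ of $\R^D$ with
\[
|t_v(y)|\le\|y-v\|_v\le D|t_v(y)|.
\]
By (A1), its coefficients are at most $C^J$ when $j\le J$. By (A3), $P_v$ is bounded by $2\kappa$ on $\{|t_v|\le1/D\}$, so it has bounded coefficients as a polynomial in $t_v$.

\medskip\noindent\textit{Step 2: Trees}

\medskip\noindent
For $a\in V_{j_*}$, let $E_a=\{x\in E:\|x-a\|_a\le2\rho\}$. Define $V_{j_*}(a)=\{a\}$ and
\[
V_j(a)=\{v\in V_j: d_j(x,v)<\rho\text{ for some }x\in E_a\},\qquad j_*<j\le J.
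\]
Let $v\in V_j(a)$ with $j>j_*$, and let $x$ be a point as in this definition. There is $v'\in V_{j-1}(a)$ with $\|x-v'\|_{v'}\le2\rho$, which we declare the parent of $v$. By (A1) and (A2), $\|v-x\|_{v'}\le\kappa\|v-x\|_{x,j}\le\kappa\rho$. Hence
\begin{equation}\label{eq:parent}
\|v-v'\|_{v'}\le\tfrac12,\qquad\kappa^{-1}\|\cdot\|_{v'}\le\|\cdot\|_v\le\kappa^2\|\cdot\|_{v'}.
\end{equation}
This defines a tree with root $a$. By \eqref{eq:pack}, every node has a bounded number of children, so the tree has at most $C^\Delta$ nodes.

With the same $x$, we have $\|x-v\|_{v,j_*}<\rho$. Two applications of (A2) give $\|a-x\|_{v,j_*}\le2\kappa^2\rho$. Thus $a\in B_{j_*}(v)$, and \eqref{eq:pack} shows that $v$ occurs in a bounded number of trees. The total number of nodes in all trees is therefore at most
\begin{equation}\label{eq:total}
C\sum_{j\le J}\#V_j\lesssim2^{\beta J}.
\end{equation}

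\medskip\noindent\textit{Step 3: Labels from a fixed alphabet}

\medskip\noindent
Fix a tree. For each node $v$ of level $j$, we define an affine map $u_v$ and a polynomial $Q_v$ of degree at most $m$ such that
\begin{equation}\label{eq:inv}
|u_v-t_v|\le\gamma(1+|t_v|)\ \text{ on }\R^D,\qquad|Q_v-P_v|\le2^{-j}\ \text{ on }B(v).
\end{equation}
At the root, take $u_a=t_a$ and $Q_a=P_a$. Suppose that \eqref{eq:inv} holds at the parent $v'$ of $v$. Together with \eqref{eq:parent}, it gives
\[
1+|u_{v'}|\asymp1+|t_{v'}|\asymp1+|t_v|\quad\text{on }\R^D.
\]
So $u_{v'}$ is invertible and $t_v\circ u_{v'}^{-1}$ has bounded coefficients. Round them to multiples of a constant $\eta>0$, call the result $\alpha_v$, and set $u_v=\alpha_v\circ u_{v'}$. Then $|u_v-t_v|\le D\eta(1+|u_{v'}|)$, which gives the first bound in \eqref{eq:inv} for small $\eta$.

By \eqref{eq:parent}, the set $\{|t_v|\le1/(2D\kappa)\}$ lies in $B(v)\cap B(v')$. On it, (A3) and \eqref{eq:inv} give $2^j|P_v-Q_{v'}|\le3\kappa+2$. Hence $2^j(P_v-Q_{v'})$ has bounded coefficients as a polynomial in $t_v$, and therefore as a polynomial in $u_v$. Round the latter coefficients to multiples of $\eta$, call the result $\pi_v$, and set
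\[
Q_v=Q_{v'}+2^{-j}\pi_v\circ u_v.
\]
Since $|u_v|\le2$ on $B(v)$, the second bound in \eqref{eq:inv} holds for small $\eta$.

All bounds used only \eqref{eq:parent}, \eqref{eq:inv}, and (A3), so one $\eta$ works at all nodes. The labels $(\alpha_v,\pi_v)$ thus belong to a finite alphabet depending only on $D,m,\kappa$. If $v$ has level $J$ and $\omega$ is the word of $\Delta$ labels on the path to $v$, then
\begin{equation}\label{eq:word}
u_v=\alpha_\omega\circ t_a,\qquad Q_v=P_a+2^{-j_*}\pi_\omega\circ t_a.
\end{equation}
Here the affine map $\alpha_\omega$ and the polynomial $\pi_\omega$ depend only on $\omega$ and have coefficients at most $C^\Delta$.

\medskip\noindent\textit{Step 4: Finding a root}

\medskip\noindent
Counting $k$ bits, and adding, multiplying, or comparing $k$-bit integers, can be done by threshold circuits of bounded depth and size polynomial in $k$ \citep{CSV}. Each real quantity below is a polynomial of bounded degree in $x$ and a bounded number of coefficients of magnitude at most $C^J$. We store coefficients to $O(J)$ bits and take $w$ to be a sufficiently large multiple of $J$. The circuit can then compute these quantities from $z$ to any prescribed accuracy $2^{-O(J)}$, with bounded depth and size $J^{O(1)}$.

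We pass from level $0$ to level $j_*$ in at most $\lceil1/\varepsilon'\rceil$ steps of at most $\Delta'$ levels each. We maintain the index of a point $a$ of the current net with $\|x-a\|_a\le2\rho$.

To start, round $z$ to a point $\hat z$ of a fixed finite grid with $|\hat z-x|\le\rho/(2\kappa)$. For each $\hat z$, choose in advance some $x'\in E$ with $|\hat z-x'|\le\rho/(2\kappa)$, if one exists. A table returns $a\in V_0$ with $d_0(x',a)<\rho$. By (A1), $\|x-x'\|_a\le\rho$, as required.

To pass from $a\in V_j$ to level $j'\le j+\Delta'$, let $\xi$ be the largest power of two not exceeding $\rho/(2D\kappa^{\Delta'+2})$. Retrieve the coefficients of $t_a$ from a table, and compute $\hat t\in\xi\mathbb Z^D\cap[-1,1]^D$ with $|\hat t-t_a(x)|\le\xi$. For each pair $(a,\hat t)$, choose in advance some $x'\in E$ with $\|x'-a\|_a\le2\rho$ and $|\hat t-t_a(x')|\le\xi$, if one exists. A second table returns $a'\in V_{j'}$ with $d_{j'}(x',a')<\rho$. For the pair that occurs, such an $x'$ exists because $x$ qualifies. Moreover,
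\[
\|x-x'\|_{a'}\le\kappa^{\Delta'+1}\|x-x'\|_{x',j}\le\kappa^{\Delta'+2}\|x-x'\|_a\le2D\kappa^{\Delta'+2}\xi\le\rho.
\]
Thus $\|x-a'\|_{a'}\le2\rho$. We end with $a\in V_{j_*}$ and $x\in E_a$. Each table used has volume
\begin{equation}\label{eq:coarse}
O\bigl(J\,C^{\Delta'}2^{\beta(J-\Delta)}\bigr).
\end{equation}

\medskip\noindent\textit{Step 5: Decoding a tree}

\medskip\noindent
We use the parenthesis representation of trees \citep[see][]{Jac}. Traverse each tree depth first. Write the label of every nonroot node on entering it, and a closing symbol on leaving it. Let $b\le C^\Delta$ be the largest length of these strings, and concatenate them all. Entry $k\ge0$ of one table holds the symbols in positions $kb+1,\dots,(k+2)b$. Every string lies within one entry, and by \eqref{eq:total} the table has volume $O(2^{\beta J})$. Another table, obeying \eqref{eq:coarse}, maps $a$ to the number of that entry, the two ends of its string, and the coefficients of $t_a$ and $P_a\circ t_a^{-1}$.

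The circuit retrieves the entry and treats all positions of the string in parallel. The height of a position is the number of labels minus the number of closing symbols from the start of the string up to that position. Nodes of level $J$ correspond to labels at height $\Delta$. The $h$th letter of the word $\omega$ of such a node is the last label of height $h$ at or before its position. All these words are thus obtained by counting and comparison, with bounded depth and size polynomial in $b$ and $J$.

There are at most $C^\Delta$ possible words. A disjunctive normal form of size $C^\Delta J^{O(1)}$ therefore maps $\omega$ to the rounded coefficients of $\alpha_\omega$ and $\pi_\omega$. Using \eqref{eq:word}, the circuit computes $u_v(x)$ to accuracy $\gamma$ for every $v\in V_J(a)$. It accepts $v$ if the computed vector has norm at most $4\gamma$. For the first accepted node, it outputs $\clip Q_v(x)$, or $\clip\partial_iQ_v(x)$, to accuracy $2^{-J}$.

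Some node is accepted. Indeed, there is $v\in V_J$ with $d_J(x,v)<\rho$, and it belongs to $V_J(a)$ because $x\in E_a$. It satisfies $|t_v(x)|\le\gamma$, so $|u_v(x)|\le3\gamma$ by \eqref{eq:inv}.

Conversely, an accepted node has $|u_v(x)|\le5\gamma$. Then \eqref{eq:inv} gives $(1-\gamma)|t_v(x)|\le6\gamma$, so $\|x-v\|_v\le6/7$. By (A2), $B(v)$ contains all $y$ with $\|y-x\|_{x,J}\le1/(7\kappa)$. Now (A3) and \eqref{eq:inv} prove \eqref{eq:local} with $Q=Q_v$.

\medskip\noindent\textit{Step 6: Size and storage}

\medskip\noindent
The size is $O(C^\Delta J^{O(1)})$. Choose $\varepsilon$ so small that this is $O(2^{\beta J/40})$. Then choose $\varepsilon'$ so small that \eqref{eq:coarse} is $O(2^{\beta J})$. The depth and the number of tables are now bounded, so the storage is $O(2^{\beta J})$. \qed

\subsection{Proof of Proposition~\ref{prop:convex}}

Write $t=2^{-j}$ and $S(x)=S(x,t)$.

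\medskip\noindent\textit{Step 1: Conditions (A1)--(A3)}

\medskip\noindent
The function $\delta_x$ in \eqref{eq:sections} is even and convex, and $2|v|_2^2\le\delta_x(v)\le2|v|+2|v|_2^2$. Convexity and $\delta_x(0)=0$ give $\frac12S(x,t)\subseteq S(x,t/2)\subseteq S(x,t)$. These facts prove (A1).

If $P$ supports $f$ at $x$, then $f-P$ is nonnegative and its values at $x\pm v$ sum to at most $\delta_x(v)$. So $0\le f-P\le t$ on $x+S(x)$, where also $|f|\le2$. This proves (A3). The same bound holds for $g$ and its supporting affine functions.

Consequently, if $y-x$ and $v$ lie in $\frac12S(x)$, then $\delta_y(v)\le2t$. This shows that $\frac14S(x)\subseteq S(y)$. If $y-x\in\frac18S(x)$, it follows that $x-y\in\frac12S(y)$, so we may exchange $x$ and $y$. This proves (A2) with constant $4$.

\medskip\noindent\textit{Step 2: A central slope}

\medskip\noindent
For $x\in[0,1]^D$, define
\[
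e_x(q)=\sup_y\{g(x)+q\cdot(y-x)-g(y)\},\qquad K_x=\{q:e_x(q)\le t\}.
\]
The function $e_x$ is convex and vanishes on the subdifferential $\partial g(x)$. The set $K_x$ is closed and convex, and taking $|y-x|_2=1$ shows that it is bounded uniformly in $x$ and $j$. Let $p_x$ be its centroid within its affine hull. By Minkowski's theorem on the centroid of a convex body,
\begin{equation}\label{eq:centroid}
p_x-(q-p_x)/D\in K_x\qquad\text{for all }q\in K_x.
\end{equation}
Put $h_x(y)=g(y)-g(x)-p_x\cdot(y-x)$, so that $h_x\ge-t$. With $R=14(D+1)$, we claim that
\begin{equation}\label{eq:cap}
h_x(x+v)\le6t\quad\Longrightarrow\quad v\in R\,S(x).
\end{equation}
Under the hypothesis, every $q\in K_x$ satisfies $(q-p_x)\cdot v\le h_x(x+v)+t\le7t$. By \eqref{eq:centroid}, also $(q-p_x)\cdot v\ge-7Dt$. Hence
\begin{equation}\label{eq:width}
|(q-q')\cdot v|\le7(D+1)t\qquad\text{for all }q,q'\in K_x.
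\end{equation}
Write $v=\mu u$ with $\mu\in\R$ and $\delta_x(u)=t$, and take $q_0\in\partial g(x)$. After changing the signs of $u$ and $\mu$ if necessary, $g(x+u)-g(x)-q_0\cdot u\ge t/2$. Take $q_1\in\partial g(x+u)$ and set $\tau=(q_1-q_0)\cdot u$. Since $q_1\cdot u\ge g(x+u)-g(x)\ge q_0\cdot u+t/2$, we have
\[
\tau\ge t/2,\qquad e_x(q_1)=g(x)+q_1\cdot u-g(x+u)\le\tau.
\]
By convexity of $e_x$, the point $q=q_0+\frac{t}{2\tau}(q_1-q_0)$ belongs to $K_x$, and $(q-q_0)\cdot u=t/2$. Now \eqref{eq:width} gives $|\mu|\le R$, which proves \eqref{eq:cap}.

\medskip\noindent\textit{Step 3: Condition (A4)}

\medskip\noindent
Partition $\R^D$ into cubes of Euclidean diameter $2\sqrt t$. Group the points $x\in[0,1]^D$ by the cube containing $x+p_x$. There are $O(t^{-D/2})$ groups. For $x,y$ in one group,
\[
h_x(y)+h_y(x)=(p_y-p_x)\cdot(y-x)\le\tfrac14|(y+p_y)-(x+p_x)|_2^2\le t,
\]
so $h_x(y)\le2t$. For $v\in S(y)$, it follows that
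\[
h_x(y+v)=2h_x(y)+\delta_y(v)-h_x(y-v)\le6t.
\]
By \eqref{eq:cap}, $y+S(y)\subseteq x+RS(x)$. Since both bodies are symmetric, $S(y)\subseteq RS(x)$. Exchanging the points gives $S(x)\subseteq RS(y)$.

Fix $x$ in the group. The group lies in $x+RS(x)$, so a volume argument covers it by $O(1)$ sets $y+\frac1{8R}S(x)$ with centers $y$ in the group. Each of these lies in $B_j(y)$. This proves (A4) with $\beta=D/2$.

\medskip\noindent\textit{Step 4: The integral bound}

\medskip\noindent
Restrict $g$ to a line through the cube parallel to $e_i$, and identify points of the line with their $i$th coordinate. Let the measure $\nu$ be the second derivative of this restriction. Define $r(x)\in(0,1]$ by $\delta_x(r(x)e_i)=t$. Then $\|e_i\|_{x,j}=8/r(x)$ and
\[
t=\int(r(x)-|x-y|)_+\,d\nu(y).
\]
The tent function of radius $r(x)+|x-x'|$ at $x'$ dominates that of radius $r(x)$ at $x$, so $r$ is $1$-Lipschitz. Wherever the integrand is positive, it is therefore at most $r(y)$, and $r(x)\ge\max\{|x-y|,r(y)/2\}$. By Fubini's theorem,
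\[
t\int_0^1\frac{dx}{r(x)^2}\le\int_{[-1,2]}\int_\R\frac{r(y)\,dx}{\max\{|x-y|,r(y)/2\}^2}\,d\nu(y)=8\,\nu([-1,2])\le64.
\]
Integrating over all such lines gives \eqref{eq:l2}. \qed

\subsection{Proof of Proposition~\ref{prop:smooth}}

In both cases, extend $f$ to $\R^D$ with norm $O(1)$ in the corresponding space \citep[Chapter~VI]{Ste}. For H\"older functions, take $\|v\|_{x,j}=2^{j/s}|v|$. Conditions (A1) and (A2) are immediate, (A3) is Taylor's theorem, and (A4) follows from the covering bound at $r=2^{-j/s}/2$.

For Sobolev functions, let $I(x,r)=\{y:|y-x|\le r\}$ and $d\nu=(1+|\nabla^sf|^p)\,dy$. Define $r_j(x)\in(0,1]$ as the unique solution of
\[
r^{sp-D}\nu(I(x,r))=2^{-jp},
\]
and take $\|v\|_{x,j}=2|v|/r_j(x)$. We have $r_0\gtrsim1$ and $2^{-p/(sp-D)}r_j\le r_{j+1}\le r_j$, which gives (A1). Since $I(x,r)\subseteq I(y,r+|x-y|)$, the function $r_j$ is $1$-Lipschitz, which gives (A2). By the Sobolev inequality, $f$ is bounded and is within $Cr^{s-D/p}\nu(I(x,r))^{1/p}$ of a polynomial of degree $s-1$ on $I(x,r)$. This gives (A3).

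Take a maximal disjoint family of cubes $I(x,r_j(x)/10)$ with centers in $[0,1]^D$. The corresponding sets $B_j(x)$ cover $[0,1]^D$ because $r_j$ is $1$-Lipschitz. Their number is at most a constant times
\[
\int_{[-1,2]^D}r_j^{-D}\,dx\lesssim2^{jD/s}\int_{[-1,2]^D}\bigl(1+M(|\nabla^sf|^p)\bigr)^{D/(sp)}\,dx,
\]
where $M$ is the Hardy--Littlewood maximal operator. The last integral is bounded, since $M$ is of weak type $(1,1)$ and $D/(sp)<1$. This gives (A4). \qed

\section{Proofs of the Main Results}

Theorem~\ref{thm:approx} and Corollary~\ref{cor} were derived in Section~\ref{sec:complete}.

\subsection{Proof of Theorem~\ref{thm:transfer}}

Enlarging $N$ by a constant factor, assume $N\ge3^8$. Let $G$ be the size of the circuit. Since $H\le\max\{N,L\}^5$, we have $G\le\max\{N,L\}^{1/8}$. Pad the entries of each table to a power of two. The new volumes satisfy $\sum_i\sqrt{S_i}\le\sqrt{2H}$, and entries have at most $2G$ bits. We may assume that all thresholds satisfy $|k|\le G+1$. For an integer $u$, we have $\ind\{u\ge k\}=\sigma(u-k+1)-\sigma(u-k)$.

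\medskip\noindent\textit{Step 1: Reading the input}

\medskip\noindent
Let $\delta=2^{-w}/(2D+1)$. Call $y\in[0,1-2^{-w}]$ \emph{good} if it lies in none of the intervals $(k2^{-w}-\delta,k2^{-w})$. For good $y$ and $c\in2^{-w}\mathbb Z$,
\[
\ind\{y\ge c\}=\sigma\bigl((y-c)/\delta+1\bigr)-\sigma\bigl((y-c)/\delta\bigr).
\]
Suppose that the truncation $\bar y$ of $y$ to $v$ binary digits is known and $v+k\le w$. The next $k$ digits are linear combinations, with coefficients in $\{0,\pm1\}$, of the indicators $\ind\{y\ge\bar y+i2^{-v-k}\}$ for $1\le i<2^k$.

In Steps~2 and~3, we build a moderate network $\psi$ of width $O(N)$ and depth $O(L+r)$ such that $\psi(y)=\Gamma(2^{-w}\lfloor2^wy\rfloor)$ whenever all coordinates of $y$ are good.

\medskip\noindent\textit{Step 2: The case $N\ge L$}

\medskip\noindent
Here $w=O(\log N)$ and $1/\delta=N^{O(1)}$. Reading $q$ digits at a time produces all input bits with bounded depth. Arrange the circuit in $r$ layers and carry every computed bit in its own unit. Threshold gates need two units each.

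For circuit layer $k$, let $\Sigma_k$ be the sum of $\sqrt{S_i}$ over its tables. For table $i$ in this layer, let $\ell_k$ and $n_i$ be the least powers of two with
\[
\ell_k\ge\max\{1,L\Sigma_k/\sqrt H\},\qquad n_i\ge\max\{\sqrt N,\,5N\sqrt{S_i}/\Sigma_k\}.
\]
Then $n_i^2\ell_k^2q\ge25qS_i/\log N\ge S_i$. Also $2G\cdot3^q\le2N^{1/4}\le n_i$ and $n_i,\ell_k\le N^2$. So Proposition~\ref{prop:table}(i) applies. The tables of one layer run in parallel with total width $O(N+G\sqrt N)=O(N)$. The total depth is $O(\sum_k\ell_k)=O(L+r)$. The value of $\Gamma$ is a linear function of the output bits.

\medskip\noindent\textit{Step 3: The case $L>N$}

\medskip\noindent
Number the input bits and gate output bits as $b_1,b_2,\dots$, with consecutive numbers for the outputs of each table. There are $O(G)$ of them. Keep those already computed in the single number $\tau=\sum_ub_u3^{-u}$. Read the input one digit at a time, multiplying by $1/\delta$ through repeated doubling, and add each digit to $\tau$ with its weight. This takes bounded width and depth $O(w^2)=O(G^2)$.

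By Lemma~\ref{lem:known}(b), a pass over a copy of $\tau$ extracts all its digits with bounded width and depth $O(G)$. During a pass we can accumulate any affine function of the digits with coefficients at most $2^{O(G)}$, by scaling the coefficients down and doubling afterwards. We evaluate the gates in topological order. A threshold gate takes one pass, after which its output is added to $\tau$ with its weight.

For a table of volume $S$ with $b$ output bits, let $\ell$ be the least power of two with $\ell\ge\max\{L\sqrt{S/H},\sqrt L\}$. Then $b\le2G\le\ell$, $q\le\log L\le\ell$, and $S\le N^2\ell^2\log N$. Because $b,q,\ell$ are powers of two, the integers $(i,p,e)$ in Proposition~\ref{prop:table}(ii) are linear in the address bits. Three passes compute them. That proposition then returns the entry as a ternary number, which we scale and add to $\tau$. A last pass computes the value of $\Gamma$.

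The width is $O(N)$, and the depth is at most a constant times
\[
G^2+G\sqrt L+L\sum_i\sqrt{S_i/H}\lesssim L.
\]

\medskip\noindent\textit{Step 4: Median smoothing}

\medskip\noindent
We use the diagonal shifts of \citet{Nag}. For $i=0,\dots,2D$, let $y^{(i)}$ have coordinates $\min\{x_k+i\delta,1-2^{-w}\}$. Define $\phi(x)$ as the median of the values $\psi(y^{(i)})$.

For each coordinate $k$, the numbers $x_k+i\delta$ are equally spaced modulo $2^{-w}$, and $1-2^{-w}$ is good. So at most one $i$ makes that coordinate fail to be good. Hence at least $D+1$ of the points $y^{(i)}$ have only good coordinates. For these, $\psi(y^{(i)})=\Gamma(z)$ with some $z\in\G_w$ satisfying $|z-x|\le2^{-w}$. The median of $2D+1$ numbers lies between the minimum and the maximum of any $D+1$ of them. Lemma~\ref{lem:known}(d) and the parameter reduction in Appendix~A finish the proof. \qed

\subsection{Proofs of Theorems~\ref{thm:lower} and~\ref{thm:reg}}

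By \citet[Theorem~2.1]{OB}, for fixed $b\ge0$ and all $\epsilon\in(0,1/2)$,
\begin{equation}\label{eq:entropy}
\log\mathcal N(\epsilon,\F(N,L,N^b))\lesssim H+N^2L\log(1/\epsilon).
\end{equation}
We also use that $\log H\lesssim L\log N$.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\beta$ be $D/2$, $D$, $d/s$, and $D/s$ in the four cases. We first show that, for all small $\epsilon$, each target class contains $\exp(c\epsilon^{-\beta})$ functions at mutual distance greater than $4\epsilon$.

Fix a smooth $\psi$ with compact support in $(-1/2,1/2)^D$ and $\psi(0)=1$. For $h$-separated points $x_k$ and bits $\omega_k$, put $\Psi_\omega=\sum_k\omega_k\psi((\cdot-x_k)/h)$. In (iii), choose at least $h^{-d}/K$ such points in $E$. Otherwise, choose the centers of a grid of cubes of side $h$.

For a small constant $c'$, the functions $c'h^s\Psi_\omega$ belong to the classes in (iii) and (iv) and are $c'h^s$-separated. The functions $|x|_2^2/(4D)+c'h^2\Psi_\omega(x)$ belong to $\C$ and are $c'h^2$-separated. By the Varshamov--Gilbert bound, $\exp(ch^{-D})$ of the words $\omega$ differ pairwise in a fixed fraction of their bits. For these words, the partial derivatives of the convex functions are separated in $L_2$ by a multiple of $h$. This gives the four packings.

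Now let $\epsilon=\eta H^{-1/\beta}$ with $\eta$ small, and suppose that the worst-case error is below $\epsilon$. Every member of the packing is within $2\epsilon$ of an element of an $\epsilon$-cover of the networks, and different members need different elements. By \eqref{eq:entropy},
\[
\eta^{-\beta}H\lesssim H\bigl(1+\log(1/\eta)\bigr),
\]
which fails for a sufficiently small constant $\eta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:reg}]
For a class $\mathcal G$ of functions into $[-1,1]$ and $|f_0|\le1$, the oracle inequality of \citet[Lemma~4]{SH} bounds the risk of a $1/n$-approximate least-squares estimator by a constant times
\[
\inf_{g\in\mathcal G}\|g-f_0\|_{L_2(P)}^2+\frac{1+\log\mathcal N(1/n,\mathcal G)}n.
\]
Take $\mathcal G=\clip\circ\,\F^{N,L}$. Clipping increases neither errors nor covering numbers. The first term is $O(H^{-2/\beta})$ by Theorem~\ref{thm:approx}. Since $\log n\lesssim\log H\lesssim L\log N$, the second is $O(H/n)$ by \eqref{eq:entropy}. Both are of order $n^{-2/(2+\beta)}$. The two special cases follow from Propositions~\ref{prop:convex} and~\ref{prop:smooth}.
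\end{proof}

\end{document}
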